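# The Price of Direct Encoding in Item-Oriented Personalized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item-Oriented Personalized Local Differential Privacy (IPLDP), introduced by Li, Zhu, Zhang and Xie, requires *direct encoding*: every report is itself an item, and each sensitive output $y$ has a budget $\varepsilon_y$. We study the smallest worst-case $l_2$ loss under this constraint, scaled by the number of users in the large-sample limit, as the number $k$ of sensitive items grows.

Our main lower bounds concern equal budgets with $k/(e^\varepsilon-1)\to c$. Direct encoding loses a constant factor against unrestricted output alphabets exactly when $\sqrt2<c<\infty$. For every sufficiently large integer $q$ and $|c-(q-1)|\le1/3$, its loss is asymptotically at least $(q+1+c)^2(q+2)/(q+1)^2$. This bound is attained in the limit if and only if a projective plane of order $q$ exists.

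For personalized budgets, we show that the optimal loss is $(1+o(1))\,k^{-1}\big(\sum_y1/\sinh(\varepsilon_y/2)\big)^2$, provided that the budgets differ by $O(1)$, that $ke^{-\varepsilon_{\min}}\to\infty$, and that each summand is negligible compared with the sum.

**Keywords:** Discrete distribution estimation · Local differential privacy · Direct encoding · Minimax lower bounds · Projective planes

## 1 Introduction

Estimating the frequencies of items in a population is a basic task of private data analysis. Consider a health survey that lists $k$ diagnoses. Under Local Differential Privacy (LDP), every respondent randomizes the answer before sending it. In the simplest format, the respondent still ticks exactly one box on the original form. This format is called direct encoding. It uses the smallest output alphabet from which the distribution can be recovered.

Li et al. [13] built their personalized notion IPLDP on this format. They attach a budget to each sensitive output and require the input and output domains to coincide. In their Eq. (5), they pose the problem of minimizing the $l_2$ loss over all such mechanisms. They then restrict each column of the mechanism to be constant off the diagonal, which yields Item-Oriented Personalized Randomized Response (IPRR).

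This leaves two questions. How much does the restriction to IPRR cost, and how much does direct encoding itself cost? Lower bounds valid for all output alphabets cannot answer the second question. The usual symmetrization arguments do not apply either, since they enlarge the alphabet.

Our main contributions concern the large-sample minimax $l_2$ loss as $k\to\infty$:

1. For equal budgets with $k/(e^\varepsilon-1)\to c$, direct encoding is asymptotically as accurate as unrestricted LDP if and only if $c\le\sqrt2$ or $c=\infty$. Between these values, even $O(k)$ outputs lose a constant factor.
2. For large $q$ and $|c-(q-1)|\le1/3$, we prove a lower bound for all direct encodings with equal budgets. It gives the exact limiting optimum if and only if a projective plane of order $q$ exists. Evaluating the worst-case form of the problem of Li et al., even to leading order, would therefore decide the existence of planes of all large orders.
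3. We find the optimal leading constant for personalized budgets of bounded spread, when $ke^{-\varepsilon_{\min}}\to\infty$ and no single item dominates. For budgets in a fixed compact subinterval of $(0,\infty)$, the optimum is smaller than the loss of IPRR by a factor $\Theta(k)$.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 describes our mechanisms. Section 5 states the utility bounds, and Section 6 compares them with IPRR. Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

With unrestricted outputs, Ye and Barg [19] determined the exact minimax constant of LDP. Kairouz et al. [12] showed that $k$ outputs suffice for utilities such as mutual information. Hadamard response [2] and projective geometry response [7] reduce the alphabet for distribution estimation, and both have variants that split the domain into blocks. We use the same block idea.

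Park et al. [16] showed that suitable block designs attain the Ye–Barg constant, and Gentle [9] proved that exact attainment requires a design. These results do not say whether the excess loss of $k$ outputs vanishes as $k$ grows. Pastore and Gastpar [17] gave upper and lower bounds for square mechanisms with one budget. Like their converse, our Theorem 1 pairs the columns of a mechanism with the rows of its inverse.

For items of unequal sensitivity, Murakami and Kawamoto [15] introduced utility-optimized LDP. Acharya et al. [1] found optimal rates for a related two-level model, and Yoon et al. [20] found the exact constant for utility-optimized LDP. Gu et al. [10] attach budgets to inputs. None of these models restricts the output alphabet.

We also borrow combinatorial ideas. Van Dam et al. [5] showed that unions of projective planes maximize the energy per vertex among regular graphs, and the last step of our Theorem 4 is a moment argument of that kind. Our main task is to handle arbitrary weighted and irregular matrices. Lemma 2 extends the flat orthogonal matrices of Alexeev et al. [3] to asymmetric ranges that vary by column, and it uses their deletion formula. Its assembly from pieces with disjoint Fourier supports follows the building sets of Davis and Jedwab [6].

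## 3 Preliminaries

### 3.1 Problem Statement

The domain $\mathcal D$ consists of a set $\mathcal D_S$ of $k\ge2$ sensitive items and a possibly empty set $\mathcal D_N$ of non-sensitive items. Each of $n$ users draws an item independently from an unknown distribution $p$ and reports it through the same mechanism $Q$. There is no shared randomness. We view $Q$ as a stochastic matrix whose rows are inputs. For budgets $\varepsilon_y>0$, $y\in\mathcal D_S$, put
$$r_y=\frac1{e^{\varepsilon_y}-1},\qquad R=\sum_{y\in\mathcal D_S}r_y,\qquad w_y=\frac1{\sinh(\varepsilon_y/2)}=2\sqrt{r_y(1+r_y)} .$$
For $y\in\mathcal D_N$, put $r_y=w_y=0$.

### 3.2 Local Differential Privacy

**Definition 1 ($\varepsilon$-LDP).** A mechanism with any finite output alphabet satisfies $\varepsilon$-LDP if $Q(y|x)\le e^\varepsilon Q(y|x')$ for all $x,x',y$.

**Definition 2 (IPLDP [13]).** A mechanism from $\mathcal D$ to $\mathcal D$ satisfies IPLDP if

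1. $Q(y|x)\le e^{\varepsilon_y}Q(y|x')$ for all $y\in\mathcal D_S$ and $x,x'\in\mathcal D$;
2. for $y\in\mathcal D_N$, we have $Q(y|x)>0$ exactly when $x=y$.

By *equal budgets* we mean that $\mathcal D_N=\emptyset$ and all $\varepsilon_y=\varepsilon$. Then IPLDP is $\varepsilon$-LDP with $k$ outputs, and $R=kr$ with $r=1/(e^\varepsilon-1)$.

### 3.3 Distribution Estimation Method

Our upper bounds use the empirical estimator $\hat p=\hat mQ^{-1}$, where $\hat m$ is the empirical distribution of the reports. Our lower bounds allow every estimator.

### 3.4 Utility Evaluation Method

As in [13], the $l_2$ loss is $\|\hat p-p\|^2$. Define
$$\mathcal L(Q)=\liminf_{n\to\infty}\ n\inf_{\hat p}\sup_p\mathbb E\|\hat p-p\|^2,\qquad \mathcal L^*=\inf_{Q\text{ satisfying IPLDP}}\mathcal L(Q).$$
By [19], the optimum over $\varepsilon$-LDP mechanisms with unrestricted outputs is
$$M=\min_{1\le j\le k-1}\frac{(k-1)^2(j+R)^2}{kj(k-j)} .\tag{1}$$

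For lower bounds, we restrict the inputs to $\mathcal D_S$ and discard outputs that never occur. Put
$$m_y=\frac1k\sum_xQ(y|x),\qquad v_y=\frac{Q(y|\cdot)}{m_y}-\mathbf 1,\qquad F=\sum_ym_yv_yv_y^\top .$$
Thus $F$ is the Fisher information at the uniform distribution. The asymptotic Cramér–Rao bound (see [20, Eq. (13)]) states that $\mathcal L(Q)\ge\operatorname{tr}F^{-1}$. The inverse is taken on $\mathbf 1^\perp$, and the trace is infinite if $F$ is singular there.

For an IPLDP mechanism of finite loss, the restricted $k\times k$ matrix is therefore invertible. Let $u_y$ be row $y$ of its inverse minus $\mathbf 1/k$. Then
$$u_y\perp\mathbf 1,\qquad\langle u_y,Q(y'|\cdot)\rangle=1[y=y']-m_{y'} .\tag{2}$$
Since $\sum_ym_yv_y=0$, this gives $Fu_y=v_y$. Hence
$$\mathcal L(Q)\ge\operatorname{tr}F^{-1}=\sum_ym_y\|u_y\|^2 .\tag{3}$$

## 4 Mixed Mechanisms and Distribution Estimation

In this section, we first add a mixing step to IPRR. We then give two ways to choose it.

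### 4.1 IPRR with a Mixing Step

**Definition 3 (mixed IPRR).** Let $B$ be an invertible stochastic matrix on $\mathcal D_S$, extended by the identity on $\mathcal D_N$, and let $\beta_y=\max_xB_{xy}$. The mixed IPRR is
$$Q_B(y|x)=\frac{B_{xy}+r_y\beta_y}{1+\sum_zr_z\beta_z}.$$

The choice $B=I$ is IPRR.

**Lemma 1.** *$Q_B$ satisfies IPLDP. If $\zeta_y$ is row $y$ of $B^{-1}$, then for all $p$ and $n$ the empirical estimator satisfies*
$$n\,\mathbb E\|\hat p-p\|^2\le\Big(1+\sum_yr_y\beta_y\Big)^2\max_y\|\zeta_y\|^2 .\tag{4}$$

### 4.2 Mixing by Projective Planes

A projective plane of order $q$ has $q^2+q+1$ points and equally many lines. Each line has $s=q+1$ points, each point lies on $s$ lines, and any two points lie on exactly one line.

Let $B$ be block diagonal, with copies of the incidence matrix divided by $s$, and with the identity on fewer than $q^2+q+1$ leftover items. For a line $y$, the vector $\zeta_y$ is $1$ on the line and $-1/q$ on the other $q^2$ points of its plane. Thus $\|\zeta_y\|^2=s+1$. For fixed $q$ and equal budgets with $k\to\infty$ and $R\to c$, Lemma 1 gives
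$$\mathcal L(Q_B)\le(1+c/s)^2(s+1)+o(1).\tag{5}$$

### 4.3 Mixing by Orthogonal Matrices

With personalized budgets, different columns need different proportions of large entries. The next lemma supplies them.

**Lemma 2.** *For every $A\ge1$ and $\eta>0$, the following holds for all sufficiently large $k$. For any $a_1,\dots,a_k\in[1,A]$, there is an orthogonal $k\times k$ matrix $U$ with $U\mathbf 1=\mathbf 1$ and*
$$-1/a_y-\eta\le\sqrt k\,U_{xy}\le a_y+\eta\qquad\text{for all }x,y.$$

## 5 Utility Analysis

We first treat personalized budgets. We then turn to equal budgets in the low privacy regime $\varepsilon=\ln k-O(1)$.

**Theorem 1 (general lower bound).** *For all budgets and every $\mathcal D_N$,*
$$\mathcal L^*\ge\frac1k\Big(\sum_yw_y-\max_yw_y\Big)^2 .$$

**Theorem 2 (upper bound for budgets of bounded spread).** *For every $K\ge0$ and $\eta>0$ there is $k_0$ with the following property. If $\varepsilon_{\max}-\varepsilon_{\min}\le K$ and $ke^{-\varepsilon_{\min}}\ge k_0$, then for every $\mathcal D_N$ some mixed IPRR satisfies, for all $p$ and $n$,*
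$$\mathbb E\|\hat p-p\|^2\le\frac{1+\eta}{kn}\Big(\sum_yw_y\Big)^2 .$$

Under these assumptions, the two bounds match asymptotically whenever $\max_yw_y=o(\sum_yw_y)$. When $ke^{-\varepsilon}$ stays bounded, the number of outputs becomes an obstruction.

**Theorem 3 (a gap for linear alphabets).** *Fix $C\ge1$ and $\sqrt2<c<\infty$. For equal budgets with $k\to\infty$ and $R\to c$, every sequence of $\varepsilon$-LDP mechanisms with at most $Ck$ outputs satisfies $\liminf\mathcal L(Q)/M>1$.*

**Corollary 1.** *For equal budgets with $k\to\infty$ and $R\to c\in[0,\infty]$, we have $\mathcal L^*/M\to1$ if and only if $c\le\sqrt2$ or $c=\infty$.*

Our last theorem determines the gap exactly on infinitely many intervals of $c$.

**Theorem 4 (optimality of projective planes).** *There is an absolute constant $q_0$ with the following property. Fix an integer $q\ge q_0$ and a real $c$ with $|c-(q-1)|\le1/3$. For equal budgets with $k\to\infty$ and $R\to c$,*
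$$\liminf\mathcal L^*\ge\frac{(q+1+c)^2(q+2)}{(q+1)^2}.\tag{6}$$
*If a projective plane of order $q$ exists, then $\mathcal L^*$ converges to the right-hand side. Otherwise the inequality is strict.*

The extra loss comes from (2). The vector $u_y$ must be positive on inputs that favor $y$. These inputs also favor other outputs, whose contributions must be cancelled by negative entries of $u_y$. We show that no weighting or irregularity makes this cancellation cheaper, in total, than it is in a plane.

## 6 Comparison with IPRR

By [13, Theorem 3], the empirical estimator of IPRR has scaled loss $(1+R)^2-\sum_x(p_x+r_x)^2$. Table 1 compares its worst case with the optima.

**Table 1.** Scaled worst-case $l_2$ losses as $k\to\infty$, up to factors $1+o(1)$.

| Budgets | IPRR | Best direct encoding | Unrestricted LDP |
|---|---|---|---|
| In a fixed compact subinterval of $(0,\infty)$ | $R^2$ | $(\sum_yw_y)^2/k$ | not applicable |
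| Equal, $R\to\infty$ | $R^2$ | $4R(1+r)$ | $4R(1+r)$ |
| Equal, $R\to q-1$, prime power $q\ge q_0$ | $q^2$ | $4q-4q/(q+1)^2$ | $4q-4$ |
| Equal, $R\to c\le\sqrt2$ | $(1+c)^2$ | $(1+c)^2$ | $(1+c)^2$ |

These comparisons are asymptotic. We have not computed $q_0$, and our proof gives an impractically large $k_0$. They also concern IPLDP as defined in [13]. IPRR has the additional property $Q(y|x)\le e^{\varepsilon_x}Q(y|x')$ for sensitive $x$, which mixed IPRR need not have when the budgets differ.

## 7 Conclusion

For equal budgets, direct encoding has an asymptotic price exactly when $k/(e^\varepsilon-1)$ tends to a finite limit above $\sqrt2$. On infinitely many intervals of this range, projective planes give the exact optimum. For personalized budgets satisfying the conditions of Section 5, the optimum has a closed form. We leave open the exact constant elsewhere in the critical range and for budgets of unbounded spread.

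## A Mixed Mechanisms

### A.1 Proof of Lemma 1

*Proof.* Let $\tau=(1+\sum_yr_y\beta_y)^{-1}$. The entries of a sensitive column lie between $\tau r_y\beta_y$ and $\tau(1+r_y)\beta_y$, and the ratio of these numbers is $e^{\varepsilon_y}$. A non-sensitive column is nonzero only on the diagonal. So IPLDP holds.

If $zQ_B=0$, then $z\mathbf 1=0$ and hence $zB=0$. So $Q_B$ is invertible. The same computation gives $\hat p-p=\tau^{-1}(\hat m-pQ_B)B^{-1}$. This is the centered average of $n$ independent copies of $\zeta_Y/\tau$, where $Y$ is a report, and (4) follows. □

### A.2 Proof of Lemma 2

We use the Frankl–Rödl–Pippenger theorem [8, 18]: for a fixed edge size, regular uniform hypergraphs whose maximum codegree is $o(1)$ times their degree have matchings that cover a $1-o(1)$ fraction of the vertices.

*Proof.* Fix a small $\gamma>0$. For a parameter $\sigma>0$ and a subset $J$ of a finite $\mathbb F_2$-vector space, a *cell of order $d$ on $J$* is a family $(C_\xi)_{\xi\in J}$ of $d\times d$ matrices, each equal to $\sigma$ times an orthogonal matrix. Its *values* are the entries of the matrices
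$$\sum_{\xi\in J}(-1)^{u(\xi)}C_\xi ,$$
where $u$ ranges over linear functionals. The empty set carries a cell of every order, whose only value is $0$.

Cells can be transported by injective linear maps without changing their values. They can also be *joined*. Let $J_l$, $l\in\mathbb Z_L$, be disjoint sets, and for each $(i,j)\in\mathbb Z_L^2$ take a cell of order $d$ on $J_{i+j}$. For $\xi\in J_l$, form the block matrix whose $(i,j)$ block is the $\xi$-matrix of that cell if $i+j=l$, and is zero otherwise. This gives a cell of order $Ld$ on $\bigcup_lJ_l$. Its values in block $(i,j)$ are those of the cell placed there.

**Step 1: one column type.** Let $V=\mathbb F_2^m$, and let $\varphi:V\to\mathbb R$ have mean $0$ and mean square $1$. We claim that for all large $\sigma$ there is a cell on a set $J$ of nonzero vectors such that every value is within $\gamma$ of a value of $\varphi$, and the order satisfies
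$$d\le\sigma^2|J|/(1-\gamma).\tag{7}$$

Write $\varphi(v)=\sum_{t\in I}\hat\varphi_t(-1)^{\langle t,v\rangle}$ with nonzero coefficients, so that $0\notin I$. Hadamard matrices exist in all orders $2^i12^j$, and the ratios of consecutive such orders tend to $1$. For large $\sigma$ we can therefore choose Hadamard matrices $H_t$ of orders $n_t$ so that the numbers $\hat\psi_t=\operatorname{sign}(\hat\varphi_t)\,\sigma/\sqrt{n_t}$ are as close as we wish to $\hat\varphi_t$. We arrange that $\sum_t\hat\psi_t^2\ge1-\gamma$ and that the function $\psi$ with these coefficients is uniformly within $\gamma$ of $\varphi$.

Let $X=\prod_{t\in I}\mathbb Z_{n_t}$ and $d=|X|$. For each $t\in I$, choose a linear map $P_t:V\to V$ with kernel $\{0,t\}$ and a vector $e_t$ with $\langle t,e_t\rangle=1$. For $z\in X$, define the linear map
$$\Lambda_z:V\to V\oplus\bigoplus_{t\in I}\bigoplus_{j\in\mathbb Z_{n_t}}V$$
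by placing $v$ in the first summand, $P_tv$ in each summand $(t,z_t)$, and zero elsewhere. For $t,t'\in I$, we have $\Lambda_z(t)=\Lambda_{z'}(t')$ exactly when $t=t'$ and $z,z'$ agree outside coordinate $t$. Hence $J=\{\Lambda_z(t):z\in X,\ t\in I\}$ has size $\sum_td/n_t$, which gives (7).

For $x,y\in X$, let $h(x,y)$ be the sum of those $e_t$ for which $H_t(x_t,y_t)=-1$. For $\xi=\Lambda_z(t)$, put
$$C_\xi(x,y)=\hat\psi_t\,(-1)^{\langle t,h(x,y)\rangle}\,1[\Lambda_{x-y}(t)=\xi].$$
This matrix is $\hat\psi_t$ times the tensor product of $H_t$ with signed permutation matrices, so it is $\sigma$ times an orthogonal matrix. Given $u,x,y$, write $u\circ\Lambda_{x-y}=\langle\cdot,v\rangle$. The corresponding value of the cell is $\psi(h(x,y)+v)$. This proves the claim.

**Step 2: a common support.** Choose $m$ so that every $a\in[1,A]$ is within $\gamma$ of some $\alpha_i=\sqrt{(2^m-i)/i}$, where $1\le i\le\ell=2^{m-1}$. Apply Step 1 to a function equal to $\alpha_i$ at $i$ points and to $-1/\alpha_i$ elsewhere. We get a cell of order $d_i$ on a set $J_i$ with values in $[-1/\alpha_i-\gamma,\ \alpha_i+\gamma]$. Say that any cell with values in this interval has *type $i$*.

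Take a further set $J_0$ of nonzero vectors whose size is a multiple of $\prod_id_i$ and at least $16\sigma^2/\gamma^2$. Let
$$J=\{\xi_0\otimes\xi_1\otimes\dots\otimes\xi_\ell:\ \xi_i\in J_i\}.$$
Over $\mathbb F_2$, these tensors are distinct and nonzero. Fixing all factors except the $i$th partitions $J$ into injective linear images of $J_i$. Joining gives a cell of type $i$ on $J$, of order $d_i|J|/|J_i|$.

Let $d$ be the largest of these orders. It is a multiple of $|J_0|$, and hence of every $d_i$. By including empty sets in the joins, we obtain cells of all types on the same $J$ and of the same order $d$. Inequality (7) still holds.

We also need cells on single vectors. Let $C_{ij}=\cos\frac{2\pi ij}{d+1}+\sin\frac{2\pi ij}{d+1}$ for $1\le i,j\le d$. Orthogonality of the Hartley matrix gives $C\mathbf 1=-\mathbf 1$ and $C^2=(d+1)I-\mathbf 1\mathbf 1^\top$. Thus
$$W=\frac{C+\mathbf 1\mathbf 1^\top/d}{\sqrt{d+1}}+\frac{\mathbf 1\mathbf 1^\top}d$$
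is orthogonal, fixes $\mathbf 1$, and has entries of absolute value at most $4/\sqrt d\le\gamma/\sigma$. So $\sigma W$ is a cell of every type on any singleton.

**Step 3: packing.** Let $\sigma$ range over the integers in $[\sigma_0,2\sigma_0]$, where $\sigma_0\ge1/\gamma$ is large enough for Step 2. Then $d$ and $|J|$ are bounded independently of $k$. For large $k$, choose such a $\sigma$ and a power of two $N$ with
$$\frac{1-\gamma}{1+\gamma}\sqrt k\le\sigma N\le(1-\gamma)\sqrt k .\tag{8}$$

Let $G$ be an $\mathbb F_2$-space of size $N$. The injective linear images of $J$ form a hypergraph on $G\setminus\{0\}$. The group $GL(G)$ is 2-transitive on its vertices. So the hypergraph is regular, and the ratio of codegree to degree is $(|J|-1)/(N-2)$. The packing theorem partitions $G$ into at most $N/|J|$ images of $J$ and $o(N)$ singletons, one of which is $\{0\}$.

Give each column $y$ a type $i$ with $|a_y-\alpha_i|\le\gamma$, and let $k_i$ count the columns of type $i$. Put $L_i=\lceil k_i/(dN)\rceil$ and $L=\sum_iL_i$. By (7) and (8),
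$$L\ge\frac k{dN}\ge\frac N{(1-\gamma)|J|}.$$
For large $k$, this exceeds the number of parts of $G$. Add empty parts until there are $L$, and join, using cells of type $i$ throughout $L_i$ of the block columns. We obtain a cell $(C_\xi)$ on all of $G$.

With $\chi_\xi(g)=(-1)^{\langle\xi,g\rangle}$, set
$$U'=\frac1{\sigma N}\sum_{\xi\in G}C_\xi\otimes\chi_\xi\chi_\xi^\top .$$
The matrices $\chi_\xi\chi_\xi^\top/N$ are mutually orthogonal projections with sum $I$, so $U'$ is orthogonal. It fixes $\mathbf 1$ because $C_0\mathbf 1=\sigma\mathbf 1$. Its order is $k'=LdN=k+O(\sqrt k)$, and its entries are values of the cell divided by $\sigma N$. In particular, they are $O(k^{-1/2})$.

**Step 4: the exact order.** Mark $j=k'-k$ columns $y_1,\dots,y_j$ so that $k_i$ columns of each type remain. Choose rows $x_1,\dots,x_j$ independently and uniformly. Since $j=O(\sqrt k)$, they are distinct with probability bounded away from zero.

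Let $Z=(U'_{x_ay_b})_{a,b\le j}$. The matrix $Z^\top Z$ is a sum of $j$ independent matrices of Frobenius norm $O(j/k)$, and its mean is $(j/k')I$. Its total variance is $O(j^3/k^2)=o(1)$. So $\|Z\|=o(1)$ with probability tending to one.

For fixed $x,y$, the sum $\sum_aU'_{xy_a}U'_{x_ay}$ has independent terms of size $O(1/k)$ and mean $O(k^{-3/2})$. By Hoeffding's inequality [11] and a union bound, all these sums are $O(k^{-2/3})$ with probability tending to one. Fix distinct rows for which both estimates hold.

Reorder the rows and columns, and define $U$ by the deletion formula of [3]:
$$U'=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&Z\end{pmatrix},\qquad U=U_{11}+U_{12}(I-Z)^{-1}U_{21}.$$
For any $v$, the vector $z=(I-Z)^{-1}U_{21}v$ satisfies $U'(v,z)=(Uv,z)$. So $U$ is orthogonal. If $v=\mathbf 1$ then $z=\mathbf 1$, so $U\mathbf 1=\mathbf 1$.

The entries of $U_{12}U_{21}$ are $O(k^{-2/3})$. Those of $U_{12}Z(I-Z)^{-1}U_{21}$ are $O(j/k)\cdot o(1)$. Hence $U-U_{11}$ has entries $o(k^{-1/2})$. By (8), the required bounds hold when $\gamma$ is small in terms of $A$ and $\eta$. □

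## B Utility Analysis

### B.1 Proof of Theorem 1

*Proof.* The entries of $v_y+\mathbf 1$ have mean $1$ and lie in some interval $[l,e^{\varepsilon_y}l]$. Their variance is at most $(e^{\varepsilon_y}l-1)(1-l)$ [4], and the maximum of this expression over $l$ is $\sinh^2(\varepsilon_y/2)$. Thus $\|v_y\|\le\sqrt k/w_y$.

By (2), $m_y\langle u_y,v_y\rangle=1-m_y$. So (3) and Cauchy–Schwarz give
$$\sqrt{\mathcal L(Q)}\ge\sum_ym_y\|u_y\|\ge\frac1{\sqrt k}\sum_y(1-m_y)w_y\ge\frac1{\sqrt k}\Big(\sum_yw_y-\max_yw_y\Big).\qquad\square$$

### B.2 Proof of Theorem 2

*Proof.* Fix $\gamma\in(0,1)$. For $y\in\mathcal D_S$, put
$$T=1+\lfloor\gamma(e^{\varepsilon_{\min}}-1)\rfloor,\qquad a_y=\sqrt{1+1/(Tr_y)} .$$
Then $(T-1)r_y\le\gamma$ and $\gamma e^{\varepsilon_{\min}}/2\le T\le e^{\varepsilon_{\min}}$. Consequently $1\le a_y\le A:=\sqrt{1+2e^K/\gamma}$ and $k/T\ge k_0$. Below, $o(1)$ refers to $k_0\to\infty$ with $K$ and $\gamma$ fixed.

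Let $g_y=1/a_y+\gamma/A\in[1/A,2]$ and $G=\sum_yg_y$. Sort the sensitive items by $g_y$ and deal them cyclically into $T$ blocks. Each block has size $k/T+O(1)$, and the sum of its $g_y$ is $G/T+O(1)$.

On a block of size $b$, apply Lemma 2 with tolerance $\gamma/A$, and define
$$B_{xy}=\frac{\sqrt b\,U_{xy}+g_y}Z,\qquad Z=\sqrt b+\sum_{y\text{ in the block}}g_y=(1+o(1))\frac GT .$$
This matrix is stochastic, and $\beta_y\le(1+\gamma)(a_y+1/a_y)/Z$. It is invertible, because $zB=0$ implies $z\mathbf 1=0$ and then $zU=0$.

Since $\zeta_y\mathbf 1=1$, we have $\sqrt b\,\zeta_yU=Ze_y-g$, where $e_y$ is a unit vector and $g$ is restricted to the block. Therefore
$$\|\zeta_y\|\le Z/\sqrt b+2=(1+o(1))\,G/\sqrt{kT}.$$
This bound also covers non-sensitive items, for which $\|\zeta_y\|=1$. The square root of the right side of (4) is thus at most
$$(1+\gamma+o(1))\sqrt{\frac Tk}\sum_{y\in\mathcal D_S}\Big(\frac1{Ta_y}+\frac{r_y}{a_y}+r_ya_y\Big)=\frac{1+\gamma+o(1)}{\sqrt k}\sum_y2\sqrt{r_y(1+Tr_y)} .$$
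Finally, $1+Tr_y\le(1+\gamma)(1+r_y)$. Choose $\gamma$ small and then $k_0$ large. □

### B.3 Proof of Theorem 3

*Proof.* Each column of $Q$ is a positive multiple of a point of the cube $[1,e^\varepsilon]^k$. So $v_y$ is a convex combination of the vectors $(k\mathbf 1_S-|S|\mathbf 1)/(|S|+R)$, $S\subseteq\mathcal D_S$. By (1),
$$\|v_y\|^2\le(k-1)^2/M,\qquad \tfrac12\le M\le\tfrac12(2+c)^2+o(1).\tag{9}$$

Suppose that $\mathcal L(Q)\le(1+o(1))M$ along a subsequence. Put $\lambda=(k-1)/M$, and write the eigenvalues of $F$ on $\mathbf 1^\perp$ as $\lambda f_i$. Then $\sum_if_i\le k-1$ and $\sum_i1/f_i\le(1+o(1))(k-1)$. Hence $\sum_i(f_i-1)^2/f_i=o(k)$, and Cauchy–Schwarz gives $\sum_i|f_i-1|=o(k)$. With $\|\cdot\|_*$ denoting the nuclear norm,
$$\|F-\lambda I\|_*=o(k^2),\qquad\sum_ym_y\|v_y\|^2=(1-o(1))(k-1)^2/M .\tag{10}$$

Since $c>\sqrt2$, we can fix $\gamma>0$ with $(1+c)^{-2}+\gamma<2(2+c)^{-2}$. Call $y$ *shared* if two distinct inputs $x_y,x'_y$ both give it probability at least $\gamma km_y$.

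The probability vector $Q(y|\cdot)/(km_y)$ has entries at most $(1+r)/(1+R)$. So an output that is not shared has $\|v_y\|^2\le((1+c)^{-2}+\gamma+o(1))k^2$. By (9) and (10), the shared outputs have total mass $1-o(1)$.

Let $P=\sum_{y\text{ shared}}\gamma km_y\,e_{x_y}e_{x'_y}^\top$. This matrix is nonnegative and has zero diagonal. Its row and column sums are at most $1$ because $Q$ is stochastic. Thus $\|P\|\le1$, and (10) gives $\langle P,F\rangle=o(k^2)$.

On the other hand, $F_{xx'}=\sum_yQ(y|x)Q(y|x')/m_y-1$, so $F_{x_yx'_y}\ge\gamma^2k^2m_y-1$. There are at most $Ck$ outputs, and therefore
$$\langle P,F\rangle\ge\gamma^3k^3\sum_{y\text{ shared}}m_y^2-\gamma k\ge(\gamma^3/C-o(1))k^2 .$$
This is a contradiction. □

### B.4 Proof of Corollary 1

*Proof.* We always have $\mathcal L^*\ge M$, and Theorem 3 covers $\sqrt2<c<\infty$.

If $c=\infty$, then $ke^{-\varepsilon}=kR/(k+R)\to\infty$, and Theorem 2 gives $\mathcal L^*\le(4+o(1))kr(1+r)$. This matches (1), since $(j+R)^2=(j(1+r)+(k-j)r)^2\ge4j(k-j)r(1+r)$.

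If $c\le\sqrt2$, then $B=I$ gives $\mathcal L^*\le(1+R)^2$. Moreover, $M\ge(1-1/k)\min_j(j+R)^2/j$, and for integers $j\ge1$,
$$\frac{j+R}{\sqrt j}-(1+R)=\Big(1-\frac1{\sqrt j}\Big)(\sqrt j-R)\ge-\max\{R-\sqrt2,0\}=-o(1).\qquad\square$$

### B.5 Proof of Theorem 4

*Proof.* Put $s=q+1$ and $V=(s+R)^2(s+1)/s^2$. For large $k$ we have $|R-(s-2)|\le2/5$. If a plane exists, (5) gives the upper bound. It remains to prove (6) and to show that equality forces a plane.

In Steps 1–4, constants in $O(\cdot)$ are absolute, while $o(1)$ refers to $k\to\infty$ with $s$ fixed. We write $\mathbb E_y$ for the uniform average over the $k$ outputs, and $\mathbb E_y[X;\mathcal A]$ for $\mathbb E_y[X1_{\mathcal A}]$.

**Step 1: normalization.** We may assume that $\mathcal L(Q)\le2V$. Then $Q$ is invertible, so it has no constant column. Subtract a nonnegative constant from each column to make its largest entry exactly $e^\varepsilon$ times its smallest, and renormalize the rows. The original mechanism is a post-processing of the new one. So we may assume that every column has ratio exactly $e^\varepsilon$.

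Define
$$A_{xy}=(s+R)\big(Q(y|x)-\min_{x'}Q(y|x')\big),\qquad\beta_y=\max_xA_{xy},\qquad\alpha_{xy}=A_{xy}/\beta_y,$$
$$h_y=\sum_x\alpha_{xy},\qquad d_y=\sum_x\alpha_{xy}(1-\alpha_{xy}),\qquad t_y=\frac{h_y-s}s,\qquad\nu_y=km_y=\beta_y\frac{h_y+R}{s+R}.$$
Thus $h_y$ is the effective size of column $y$, and $d_y$ measures its distance from being two-valued. We have $\mathbb E_y\nu_y=1$. All rows of $A$ have the same sum $\rho=\mathbb E_y[\beta_yh_y]$, so $b_{xy}=A_{xy}/\rho$ is a stochastic matrix. We drop subscripts when the column is clear.

The distance from $h$ to the nearest integer is at most $\sum_x\min\{\alpha,1-\alpha\}\le2d$. Hence $|h-s|\le(h-s)^2+2d$, that is,
$$|t|/s\le t^2+2d/s^2 .\tag{11}$$

**Step 2: the cost of cancellation.** Put
$$g_{xy}=\min\Big\{\frac{\alpha_{xy}}{h_y-\alpha_{xy}},\frac2s\Big\},\qquad\theta_{xy}=\sum_{y'\ne y}b_{xy'}g_{xy'},$$
where $1/0=\infty$. Fix $y$, write $u=u_y$, and let $X=\{x:u(x)>0\}$. By (2),
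$$\sum_xA_{xy'}u(x)=(s+R)(1[y=y']-m_{y'}).\tag{12}$$

For $y'\ne y$, let $W=\sum_{x\notin X}A_{xy'}$. Then $Wg_{xy'}\le A_{xy'}$ for $x\in X$. The right side of (12) is negative, so $W>0$, and Cauchy–Schwarz gives
$$W\sum_{x\in X}A_{xy'}g_{xy'}u(x)^2\le\Big(\sum_{x\in X}A_{xy'}u(x)\Big)^2\le W\sum_{x\notin X}A_{xy'}u(x)^2 .$$
Divide by $W\rho$ and sum over $y'\ne y$. This gives $\sum_{x\in X}\theta_{xy}u(x)^2\le\sum_{x\notin X}u(x)^2$, and hence
$$\|u\|^2\ge\sum_{x\in X}(1+\theta_{xy})u(x)^2 .$$

Now apply Cauchy–Schwarz to (12) with $y'=y$:
$$(s+R)^2(1-m_y)^2\le\|u\|^2\sum_x\frac{A_{xy}^2}{1+\theta_{xy}} .$$
The weights $\pi_{xy}=\alpha_{xy}^2/(h_y-d_y)$ sum to $1$ over $x$. Define
$$\Gamma_y=\frac{s(h_y+R)^2}{(s+R)^2(h_y-d_y)},\qquad H_y=\Big(\sum_x\pi_{xy}\frac{1+1/s}{1+\theta_{xy}}\Big)^{-1}.$$
The last inequality then reads $\nu_y\|u_y\|^2\ge(1-m_y)^2\,V\,\Gamma_yH_y/\nu_y$.

The factor $(1-m_y)^2$ is harmless. If $m_y\le1/2$, then (2) gives $\|u_y\|\ge1/(2km_y)$, so (3) gives $m_y\ge1/(8Vk^2)$. At most one output has $m_y>1/2$, and it must have $1-m_y\ge1/(8Vk^2)$. Thus $\mathbb E_y\ln(1-m_y)=o(1)$. By (3) and Jensen's inequality,
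$$\ln\frac{\mathcal L(Q)}V\ge\mathbb E_y\ln\frac{\Gamma_y}{\nu_y}+\mathbb E_y\ln H_y-o(1).\tag{13}$$

**Step 3: the first term of (13).** Let $\delta_y^2=(\nu_y-1)^2+t_y^2+d_y/s$. By (11), $|t|\le\min\{\delta,s\delta^2\}$. Call $y$ *tame* if $\delta_y\le\kappa$, where $\kappa$ is a small absolute constant, and *wild* otherwise. Set
$$D=\mathbb E_y[\delta^2;\text{tame}]+\mathbb E_y[1+\nu;\text{wild}],\qquad\mu=\mathbb E_y[t/s;\text{tame}].$$
Then $|\mu|\le D$. We claim that, for an absolute constant $c_1>0$ and large $s$,
$$\mathbb E_y\ln(\Gamma_y/\nu_y)\ge\mu+c_1D .\tag{14}$$

Since $\mathbb E_y\nu=1$ and $\ln(h/(h-d))\ge d/h$, the left side is at least the average of
$$\Phi=\ln\frac{s(h+R)^2}{h(s+R)^2}+\frac dh+(\nu-1-\ln\nu).$$
For a tame column, the first term of $\Phi$ equals
$$2\ln\Big(1+\frac{st}{s+R}\Big)-\ln(1+t)=\frac{s-R}{2s}\,t+\frac{t^2}4+O\Big(\frac{|t|}{s^2}+\frac{t^2}s+|t|^3\Big).$$
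By $|s-R-2|\le2/5$ and (11), this is at least $t/s+t^2/20-O((\kappa+1/s)\delta^2)$. The other two terms are at least $d/(2s)$ and $(\nu-1)^2/4$. So $\Phi\ge t/s+\delta^2/40$ when $\kappa$ is small and $s$ is large. Fix such a $\kappa$.

For every column, the first term of $\Phi$ also equals $\ln\frac{(h+R)^2}{4hR}-O(s^{-2})$. Apart from this error, all three terms are nonnegative. A wild column has $|t|\ge\kappa/2$, or $|\nu-1|\ge\kappa/2$, or $d/h\ge\kappa^2/4$. So one of the terms is bounded below by a positive absolute constant. The last term grows linearly in $\nu$, and hence $\Phi\ge c_1(1+\nu)$ for a suitable $c_1\le1/40$. This proves (14).

**Step 4: the second term of (13).** We claim that
$$\mathbb E_y\ln H_y\ge-\mu-O(D/s).\tag{15}$$
We always have $\ln H_y\ge-1/s$ and $|\mu|\le\kappa/s$. So we may assume that $D$ is below a small absolute constant.

Let $\omega=D+\mathbb E_y[|t|;\text{tame}]$. Then $\omega^2=O(D)$ and $\omega=O(sD)$. Tame columns have $\beta h=s\nu(1+O(|t|))$, and all columns have $\beta h\le2s\nu$. Hence $\rho=s(1+O(\omega))$, and $\sum_xb_{xy}=O(\nu_y)$ for all $y$.

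Write
$$\theta_{xy}-\frac1s=\bar e_x+f_{xy},\qquad\text{where}\quad e_{xy}=g_{xy}-\frac1{s-1},\quad\bar e_x=\sum_yb_{xy}e_{xy},\quad f_{xy}=\frac1{s(s-1)}-b_{xy}g_{xy}.$$
The quantities $e$, $\bar e$ and $f$ are at most $2/s$ in absolute value. Wild columns therefore contribute $O(D/s)$ to each first moment below, and $O(D/s^2)$ to each second moment.

In a tame column, $g=\alpha/(h-\alpha)$. Substitution gives
$$b=\frac{\alpha\nu}s\big(1+O(|t|+\omega)\big),\qquad\pi=\alpha b\big(1+O(\delta+\omega)\big),$$
$$e=-\frac{(1-\alpha)+t}s\big(1+O(|t|+1/s)\big),\qquad s(s-1)f=1-\nu+O\big(|t|+\omega+(1-\alpha)\big).$$
We sum over $x$, using $\sum_x\alpha=h$, $\sum_x\alpha(1-\alpha)=d\le s\delta^2$ and $|t|\le\min\{\delta,s\delta^2\}$. This yields
$$\sum_xbe=-\frac ts+O\Big(\frac{\delta^2+D}s\Big),\qquad\sum_xbe^2=O\Big(\frac{\delta^2}{s^2}\Big),\qquad\sum_{x:\,b>0}\frac{(\pi-b)^2}b=O(\delta^2+D),\tag{16}$$
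$$\sum_x\pi f=\frac{1-\nu}{s(s-1)}+O\Big(\frac{|t|+\omega+\delta^2}{s^2}\Big),\qquad\sum_x\pi f^2=O\Big(\frac{\delta^2+D}{s^4}\Big).\tag{17}$$

The rows of $b$ sum to $1$. So (16) and Jensen's inequality give
$$\mathbb E_y\sum_xb\,\bar e_x=\mathbb E_y\sum_xbe=-\mu+O(D/s),\qquad\mathbb E_y\sum_xb\,\bar e_x^2\le\mathbb E_y\sum_xbe^2=O(D/s^2).$$
Both estimates for $\bar e$ remain true with $\pi$ in place of $b$. For the first, use Cauchy–Schwarz and the last bound in (16). For the second, use $\pi=O(b)$ in tame columns.

Next, $\mathbb E_y[1-\nu;\text{tame}]=-\mathbb E_y[1-\nu;\text{wild}]=O(D)$. So (17) gives $\mathbb E_y\sum_x\pi f=O(D/s)$ and $\mathbb E_y\sum_x\pi f^2=O(D/s^2)$. Altogether,
$$\mathbb E_y\sum_x\pi(\theta-1/s)=-\mu+O(D/s),\qquad\mathbb E_y\sum_x\pi(\theta-1/s)^2=O(D/s^2).$$
Finally,
$$\ln H_y\ge1-\frac1{H_y}=\sum_x\pi\,\frac{\theta-1/s}{1+\theta}\ge\frac s{s+1}\sum_x\pi(\theta-1/s)-\sum_x\pi(\theta-1/s)^2 .$$
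Since $|\mu|\le D$, this proves (15).

For $s$ above an absolute constant, (13)–(15) give
$$\ln(\mathcal L(Q)/V)\ge c_1D/2-o(1).\tag{18}$$
This proves (6).

**Step 5: equality forces a plane.** Suppose that $\mathcal L(Q)\le V+o(1)$ along a subsequence. Then $D\to0$ by (18), and so $\rho\to s$. From now on, constants may depend on $s$.

Outside a set of columns with $\sum(1+\nu_y)=o(k)$, we have $\delta_y=o(1)$ uniformly. Each such column of $A$ is within $o(1)$, in $l_1$, of a $0/1$ vector with $s$ ones. Round these columns, and replace the others by zero. Since $\beta h\le2s\nu$, the total change is $o(k)$. The row sums therefore deviate from $s$ by $o(k)$ in total.

After deleting $o(k)$ ones, we get a $0/1$ matrix $N$ whose row and column sums are at most $s$, with equality for all but $o(k)$ of them. For $\tilde A=A\operatorname{diag}(\nu)^{-1/2}$, we also have $\|\tilde A-N\|_F^2=o(k)$, because column $y$ of $\tilde A$ has squared norm at most $4s^2\nu_y$.

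Let $\Pi$ be the projection onto $\mathbf 1^\perp$. Then $F=k(s+R)^{-2}\,\Pi\tilde A\tilde A^\top\Pi$. Projection does not increase singular values. By Mirsky's inequality [14], the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. So the eigenvalues $\lambda_i\in[0,s^2]$ of $G=NN^\top$ satisfy, for every fixed $C$,
$$\frac1k\sum_i\min\{C,1/\lambda_i\}\le\frac{s+1}{s^2}+o(1).\tag{19}$$

The trace of $G$ is $(s-o(1))k$. Its off-diagonal entries are nonnegative integers with sum $(s(s-1)-o(1))k$. Hence $\operatorname{tr}G^2\ge(2s^2-s-o(1))k$. Define
$$P(\lambda)=\frac{\lambda^2-(2q+s^2)\lambda+q^2+2qs^2}{q^2s^2},\qquad\text{so that}\qquad\frac1\lambda-P(\lambda)=\frac{(\lambda-q)^2(s^2-\lambda)}{q^2s^2\lambda}.$$
The two trace estimates give $k^{-1}\sum_iP(\lambda_i)\ge(s+1)/s^2-o(1)$.

Take $C>\max_{[0,s^2]}P$. The function $\min\{C,1/\lambda\}-P(\lambda)$ is continuous and nonnegative on $[0,s^2]$, and it vanishes only at $q$ and $s^2$. By (19), all but $o(k)$ eigenvalues are within $o(1)$ of these two points.

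Put $E=G-qI$ and $v=s^2-q=q^2+q+1$. We have shown that $\|E^2-vE\|_F^2=o(k)$. This matrix has integer entries, so all but $o(k)$ of its rows vanish.

Call a row index *good* if its row of $E^2-vE$ vanishes and it lies in exactly $s$ columns of $N$, each with $s$ ones. Degrees are bounded, so some good $x$ shares columns only with good indices. A good row of $E$ consists of nonnegative integers whose sum and sum of squares both equal $v$. It is therefore the indicator of a set of size $v$.

Let $X$ be this set for $x$. For $x'\in X$ we have $(E^2)_{xx'}=v$, so row $x'$ of $E$ is also the indicator of $X$. Hence every column of $N$ that meets $X$ lies inside $X$ and has $q+1$ points. Any two of the $q^2+q+1$ points of $X$ lie in exactly one such column. This is a projective plane of order $q$. □
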